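\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\halmos}{\hfill$\Box$}
\newenvironment{pro}{\noindent\textit{Proof:}}{\halmos\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Projected gradient simulation of a dam failure and convergence
  to the nearest solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin, Kreji\'c, and Mart\'{\i}nez simulated the failure of a dam by
the iterates of a projected gradient method applied to a nonconvex
energy of soft balls under gravity. This energy has a continuum of
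global minimizers. We ask which of them the method selects. If the
steps are shorter than the reciprocal of the Lipschitz constant, the
only one that can be reached is, up to relabeling of the balls, the
one nearest to the initial point. It is given by an isotonic
regression, and it does not depend on the initial heights, on the
weight of gravity, or on the steps. It is reached from almost every
initial point, provided that the balls are stiff and the predicted
deposit is clear of the wall. Neither proviso can be dropped. The
proof has to exclude saddle points at which the energy is not twice
differentiable. We also give an error bound for spectral steps and a
cube-root bound on the advance of the material.\\

\noindent
\textbf{Key words:} Projected gradient methods, nonconvex
optimization, saddle points, isotonic regression, packing, dam
failure.\\

\noindent
\textbf{2020 Mathematics Subject Classification:} 65K05, 90C26, 90C30,
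90C90.
\end{abstract}

\section{Introduction}

When a dam fails, one wants to know where the material will end
up. In~\cite{bkm}, Birgin, Kreji\'c, and Mart\'{\i}nez represented the
material by balls in a quadrant of the plane, penalized overlaps and
heights, and read the iterates of the Spectral Projected Gradient
(SPG) method~\cite{bmr} as snapshots of the collapse. The weight that
balances the two penalties was fitted to a laboratory experiment by
Inexact Restoration. They observed that the minimizers of the energy
are the non-overlapping arrangements of the balls on the floor. This
does not say which arrangement the simulation produces, or whether it
produces one at all. Since the balls collide and pass one another in a
complicated way, one would not expect a formula for the outcome. We
show that there is one.

The minimizer selected by a gradient method is known in few
situations. For underdetermined linear least squares, it is the
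solution nearest to the initial point; see~\cite{gunasekar} for this
fact and its extensions. In~\cite{oymak}, nonlinear least-squares
problems with a well-conditioned Jacobian were considered, and the
limit was shown to be nearest up to a factor. Overlap energies are
used for packing molecules~\cite{packmol} and in the physics of
jamming, where their steepest descent paths and the role of saddle
points have been studied numerically~\cite{corwin,morse}. A related
first-order dynamics of hard disks was analyzed in~\cite{maury}, where
it is noted that the problem becomes convex if the disks are confined
to a line. We know of no earlier result that identifies the limit for
a pile of balls moving in the plane.

Gradient descent avoids strict saddle points of $C^2$ functions from
almost every initial point~\cite{lee,panageas}. In~\cite{cheridito},
the smoothness requirements were relaxed in order to treat shallow
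neural networks. In~\cite{davis}, the result was extended to proximal
methods at saddle points that lie on an active manifold along which
the function is $C^2$, and it was shown to fail for general $C^1$
functions. In the dam model, neighboring balls on the floor typically
end up exactly tangent. At such points the energy is not twice
differentiable, even along the active face of the constraints. The
difficulty is real: we exhibit a saddle point of this model that
attracts an open set.

Several ideas below come from other subjects. The multipliers of
Section~\ref{formula} play the role of the odometer of an abelian
sandpile, whose final state does not depend on the order of the
topplings~\cite{dhar,levine}. Projections onto the cone of monotone
functions describe sticky particles on a line~\cite{natile}. The
reduction of a planar stack to spreading moves on a line appears
in~\cite{overhang}. The change of signs in Section~\ref{instability}
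is a standard device for monotone systems~\cite{smith}, and the
comparison in Section~\ref{speed} is modeled on the porous medium
equation~\cite{vazquez}.

Section~\ref{contributions} states the problem and describes the
results. The algorithm and the stationary points are presented in
Section~\ref{mainalgo}. In Section~\ref{formula}, we prove a
projection formula that holds at every iteration. In
Section~\ref{instability}, we show that vertical columns of balls
almost never survive. The speed of the collapse is bounded in
Section~\ref{speed}. Section~\ref{condensed} assembles the main
theorem, and Section~\ref{examples} shows that its hypotheses are
needed. Open questions are left for Section~\ref{conclusions}.\\

\noindent
\textbf{Notation.} We write $t_+=\max\{0,t\}$, $\|\cdot\|$ for the
Euclidean norm and the induced matrix norm, $P_K$ for the projection
onto a closed convex set $K$, and $\one_S$ for the indicator vector of
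$S$. Inequalities and absolute values of vectors and matrices are
taken entrywise.

\section{Main problem and contributions} \label{contributions}

There are $n\geq2$ balls of diameter $d>0$. The center of ball $i$ is
$p_i=(a_i,b_i)$, where $a_i$ is its abscissa and $b_i$ its
height. Given a weight $x\in(0,1)$, the problem considered
in~\cite{bkm} is
\begin{equation} \label{theproblem}
\mbox{Minimize } \Psi(p)=\sum_{i<j}\varphi(p_i-p_j)+(1-x)\sum_{i=1}^n b_i
\ \mbox{ subject to } p\in D=\R^{2n}_+,
\end{equation}
where $\varphi(v)=x\,(d^2-\|v\|^2)_+^2$. Ball $i$ is \textit{on the
wall} if $a_i=0$ and \textit{on the floor} if $b_i=0$. Two balls
\textit{overlap} if their centers are less than $d$ apart. By a
\textit{solution} we mean a global minimizer.

Let $z(p)\in\R^n$ be the vector of abscissae sorted in nondecreasing
order. The \textit{gaps} of $z\in\R^n$ are $\gamma_0(z)=z_1$ and
$\gamma_j(z)=z_{j+1}-z_j$ for $1\leq j<n$. For
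$c=(c_0,\dots,c_{n-1})\geq0$, define
\[
K(c)=\{z\in\R^n \;|\; \gamma_j(z)\geq c_j \mbox{ for } 0\leq j<n\},
\]
and let $c^*=(0,d,\dots,d)$. The solutions of~(\ref{theproblem}) are
the points with $b=0$ and $z(p)\in K(c^*)$.

Given an initial point $p^0\in D$, we set
\begin{equation} \label{zstar}
z^0=z(p^0) \quad\mbox{and}\quad z^*=P_{K(c^*)}(z^0).
\end{equation}
By the rearrangement inequality, every solution $p$ satisfies
$\|p-p^0\|^2\geq\|b^0\|^2+\|z(p)-z^0\|^2$, with equality for a
suitable labeling of its balls. Thus a solution satisfies $z(p)=z^*$
if and only if it is, up to relabeling, a solution nearest to $p^0$.

Projecting onto $K(c)$ is an isotonic regression problem. With
$\pi_i=c_0+\dots+c_{i-1}$, the max-min
formula~\cite[Ch.~1]{robertson}, truncated at zero, gives
\begin{equation} \label{maxmin}
[P_{K(c)}(z^0)]_i=\pi_i+\Big(\max_{j\leq i}\,\min_{l\geq i}\,
\frac{1}{l-j+1}\sum_{m=j}^l (z^0_m-\pi_m)\Big)_+ .
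\end{equation}
In particular, the last component is nondecreasing in $c$ and, as long
as $c_0=0$, the first component is nonincreasing in $c$. For $c=c^*$,
the last component is
\begin{equation} \label{runout}
z_n^*=\max\Big\{(n-1)d,\ \max_{1\leq j\leq n}
\Big(\frac{z^0_{n-j+1}+\dots+z^0_n}{j}+\frac{(j-1)d}{2}\Big)\Big\}.
\end{equation}

We prove that, with short steps, no ball ever goes
beyond~(\ref{runout}), and the only solution that can be reached is
the one described by $z^*$. We then prove that, from almost every
initial point and for all but finitely many weights, only two things
can prevent it from being reached: two balls end on the wall, or two
balls are crushed into each other. Each of these can be excluded by an
explicit condition on $p^0$.

\section{Main algorithm} \label{mainalgo}

Let $w_{ij}=4x\,(d^2-\|p_i-p_j\|^2)_+$ and $\kappa=8xd^2$. Then
\begin{equation} \label{grad}
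\frac{\partial\Psi}{\partial a_i}=-\sum_{j\neq i} w_{ij}(a_i-a_j),
\qquad
\frac{\partial\Psi}{\partial b_i}=1-x-\sum_{j\neq i} w_{ij}(b_i-b_j).
\end{equation}
The repulsive force at distance $s$ is $g(s)=4xs\,(d^2-s^2)_+$. It is
largest at $s=d/\sqrt3$, where it equals $\kappa d/\sqrt{27}$. Hence
\begin{equation} \label{force}
w_{ij}|a_i-a_j|\leq g(|a_i-a_j|)\leq
\kappa\min\{d/5,\ (d-|a_i-a_j|)_+\}.
\end{equation}
The Hessian of $\varphi$ vanishes for $\|v\|>d$, and
\begin{equation} \label{hess}
\nabla^2\varphi(v)=8x\,vv^T-4x\,(d^2-\|v\|^2)I \quad\mbox{for } \|v\|<d.
\end{equation}
So $\nabla\varphi$ is $\kappa$-Lipschitz. Since
$\sum_{i<j}\|v_i-v_j\|^2\leq n\sum_i\|v_i\|^2$, the gradient of $\Psi$
is Lipschitz on $\R^{2n}$ with constant $L=n\kappa$.\\

\noindent
\textbf{Algorithm~\ref{mainalgo}.1.} The data are $p^0\in D$ and
$0<\lambda_{\min}\leq\lambda_{\max}$. Start with $k=0$.
\begin{description}
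\item[Step 1.] Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$
  and $t_k\in(0,1]$.
\item[Step 2.] Compute
  $p^{k+1}=(1-t_k)\,p^k+t_k\,P_D(p^k-\lambda_k\nabla\Psi(p^k))$,
  increase $k$ by one, and return to Step~1.
\end{description}

SPG is the case in which $\lambda_k$ is the safeguarded spectral step
and $t_k$ comes from a nonmonotone line search, which guarantees
$\Psi(p^k)\leq\Psi(p^0)$. The classical projected gradient method
corresponds to the following assumption, under which $\Psi(p^k)$ is
nonincreasing.

\begin{assump} \label{short}
We have $\lambda_{\max}<1/L$ and $t_k=1$ for all $k$.
\end{assump}

The first lemma says that the wall and the floor never release a ball,
whatever the steps are.

\begin{lem} \label{sticky}
A coordinate that vanishes at some iterate of
Algorithm~\ref{mainalgo}.1 vanishes at all later iterates. If two
balls are on the wall at iteration $k_0$, then
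$\Psi(p^k)\geq\min\{(1-x)d/2,\,9xd^4/16\}$ for all $k\geq k_0$.
\end{lem}

\begin{pro}
By~(\ref{grad}), at a point of $D$, the derivative of $\Psi$ with
respect to a vanishing coordinate is nonnegative. This gives the first
claim. Of two balls on the wall, either one has height at least $d/2$
or their distance is less than $d/2$. This gives the second.
\end{pro}

A \textit{column} is the set of all the balls that share a given
abscissa. A point is \textit{stationary} if it satisfies the KKT
conditions of~(\ref{theproblem}).

\begin{lem} \label{columns}
At a stationary point, overlapping balls belong to the same column,
the lowest ball of each column is on the floor, and different columns
are at least $d$ apart. Moreover, every local minimizer is a solution.
\end{lem}

\begin{pro}
By complementarity and~(\ref{grad}),
\[
0=\sum_i a_i\frac{\partial\Psi}{\partial a_i}=-\sum_{i<j}w_{ij}(a_i-a_j)^2,
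\]
which proves the first claim. The lowest ball of a column therefore
has $\partial\Psi/\partial b_i\geq1-x>0$, so it is on the floor. The
lowest balls of two columns do not overlap, so the columns are at
least $d$ apart.

If a stationary point has no overlaps, then $b=0$ by~(\ref{grad}), and
it is a solution. Otherwise, multiply all abscissae by
$1+\varepsilon$, which does not change $\Psi$, and then move one ball
of an overlapping pair to the right by $\varepsilon d/2$. This reduces
$\Psi$ for every $\varepsilon>0$.
\end{pro}

\section{A projection formula for the iterates} \label{formula}

The horizontal order of the balls is not preserved by the algorithm,
since a ball may slide under another one. For this reason we follow
the sorted abscissae $z^k=z(p^k)$. Define
\[
\delta=\sup_{k}\,\max_i\ \lambda_k
\Big|\frac{\partial\Psi}{\partial a_i}(p^k)\Big|,
\qquad
\omega=\begin{cases}0 & \mbox{if Assumption~\ref{short} holds,}\\
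2\delta & \mbox{otherwise.}\end{cases}
\]
By~(\ref{force}), $\delta\leq\lambda_{\max}Ld/5$. No abscissa changes
by more than $\delta$ in one iteration. The next lemma says that a gap
that is wide now was at least as wide one iteration earlier, and that
nothing was pushed across it.

\begin{lem} \label{onestep}
For all $k\geq0$ and $0\leq j<n$,
\begin{equation} \label{tails}
\sum_{i>j}z_i^{k+1}\geq\sum_{i>j}z_i^k .
\end{equation}
If $\gamma_j(z^{k+1})>c_j^*+\omega$, then
$\gamma_j(z^k)\geq\gamma_j(z^{k+1})$ and~(\ref{tails}) is an equality.
\end{lem}

\begin{pro}
Label the balls so that their abscissae at iteration $k$ are
$a_i=z_i^k$. Their next abscissae are
\[
a_i^+=(1-t_k)a_i+t_k(\hat a_i)_+,\quad\mbox{where}\quad
\hat a_i=a_i+\lambda_k\sum_{l\neq i} w_{il}(a_i-a_l).
\]
By the symmetry of the weights,
\begin{equation} \label{flux}
\sum_{i>j}(\hat a_i-a_i)=\lambda_k\sum_{l\leq j<i}w_{il}(a_i-a_l)\geq0 .
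\end{equation}
Since $\sum_{i>j}z_i^{k+1}\geq\sum_{i>j}a_i^+$, we
obtain~(\ref{tails}).

Now suppose that $\gamma_j(z^{k+1})>c_j^*+\omega$, and write
$\gamma=\gamma_j(z^k)$. Consider first $j\geq1$. Let $S$ be the set of
the $j$ leftmost balls at iteration $k+1$. We claim that
\begin{equation} \label{claim}
S=\{1,\dots,j\}\quad\mbox{and}\quad\gamma>d .
\end{equation}
For $i\in S$ and $l\notin S$ we have $a_l-a_i>d+\omega-2\delta$. If
$\omega=2\delta$, this is~(\ref{claim}). Under Assumption~\ref{short}
we have $\delta\leq d/5$, so we still get $S=\{1,\dots,j\}$. Ball
$j+1$ is pushed to the right only by balls $1,\dots,j$, and ball $j$
is pushed to the left only by balls $j+1,\dots,n$. Each of these $n$
interactions has horizontal distance at least $\gamma$.
By~(\ref{force}),
\[
d<\gamma_j(z^{k+1})\leq a_{j+1}^+-a_j^+\leq(\hat a_{j+1}-\hat a_j)_+
\leq\gamma+\lambda_kn\kappa\,(d-\gamma)_+\leq\max\{\gamma,d\}.
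\]
Thus $\gamma>d$, and~(\ref{claim}) is proved.

By~(\ref{claim}), $w_{il}=0$ whenever $l\leq j<i$. Therefore
$\hat a_j\geq a_j$ and $\hat a_{j+1}\leq a_{j+1}$, and so
$\gamma_j(z^{k+1})\leq a_{j+1}^+-a_j^+\leq\gamma$. For $j=0$, the
inequality $\gamma_0(z^{k+1})\leq\gamma$ follows from
$\hat a_1\leq a_1$.

In both cases the sum~(\ref{flux}) vanishes, and balls $j+1,\dots,n$
remain the rightmost ones. It remains to see that the projection does
not act on their abscissae. Let $i>j$. If $\omega=2\delta$, then
$a_i\geq\gamma>2\delta$, so $\hat a_i>0$. Under
Assumption~\ref{short}, $(\hat a_i)_+=a_i^+\geq\gamma_j(z^{k+1})>0$.
Hence~(\ref{tails}) is an equality.
\end{pro}

\begin{teo} \label{invariant}
Let $\{p^k\}$ be generated by Algorithm~\ref{mainalgo}.1. Then, for
all $k$,
\begin{equation} \label{proj}
z^k=P_{K(c^k)}(z^0),\quad\mbox{where}\quad
c_j^k=\min\{\gamma_j(z^k),\ c_j^*+\omega\}.
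\end{equation}
Moreover, $\{z^k\}$ converges to some $z^\infty$, and~(\ref{proj})
also holds for $k=\infty$.
\end{teo}

\begin{pro}
Clearly $z^k\in K(c^k)$. Define $u_j^k=\sum_{i>j}(z_i^k-z_i^0)$, so
that
\[
z^k-z^0=\sum_{j=0}^{n-1}u_j^k\,\nabla\gamma_j .
\]
By~(\ref{tails}), $u_j^k\geq0$. If $\gamma_j(z^k)>c_j^k$, then
$\gamma_j(z^k)>c_j^*+\omega$, and Lemma~\ref{onestep}, applied to
iterations $k-1,k-2,\dots,0$, gives $u_j^k=0$. These are the KKT
conditions for the projection of $z^0$ onto $K(c^k)$.

The vectors $c^k$ are bounded, so $\{z^k\}$ is bounded
by~(\ref{maxmin}). The sums in~(\ref{tails}) are then monotone and
bounded, and $\{z^k\}$ converges. Finally, (\ref{maxmin}) is
continuous in $c$.
\end{pro}

\begin{coro} \label{coroshort}
Under Assumption~\ref{short}, $z_1^*\leq a_i^k\leq z_n^*$ for all $i$
and $k$, and $\{p^k\}$ converges to a stationary point $p^\infty$. We
have $z(p^\infty)=P_{K(c)}(z^0)$, where $c_j=c_j^*$ if
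$\gamma_j(z(p^\infty))>0$ and $c_j=0$ otherwise. In particular, if
$p^\infty$ is a solution, then $z(p^\infty)=z^*$.
\end{coro}

\begin{pro}
Here $c^k\leq c^*$, so the bounds follow from~(\ref{proj}) and the
monotonicity noted after~(\ref{maxmin}). The heights are bounded
because $\Psi(p^k)\leq\Psi(p^0)$. By~\cite[\S5]{abs}, a bounded
projected gradient sequence converges to a stationary point if the
function and the closed feasible set are semialgebraic, the gradient
is $L$-Lipschitz, and the steps lie in a compact subset of
$(0,1/L)$. So $p^\infty$ exists and is stationary. By
Lemma~\ref{columns}, each of its gaps with $j\geq1$ is either zero or
at least $d$. Now use~(\ref{proj}) with $k=\infty$.
\end{pro}

\begin{coro} \label{corospg}
For arbitrary steps, $z_n^k\leq z_n^*+2n\delta$ for all $k$. If some
limit point of $\{p^k\}$ is a solution, then
\[
z_n^\infty\geq z_n^* \quad\mbox{and}\quad
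\|z^\infty-z^*\|_\infty\leq2n\delta .
\]
For SPG, $\delta\leq4d\lambda_{\max}\sqrt{n\Psi(p^0)}$. If $p^0$ has
no overlaps, this is $O(\sqrt{1-x})$ as $x\to1$ with $p^0$ and
$\lambda_{\max}$ fixed.
\end{coro}

\begin{pro}
If $c_j^*\leq c_j\leq c_j^*+2\delta$ for all $j$, then replacing $c^*$
with $c$ increases each $\pi_i$ by an amount in $[0,2n\delta]$. The
two terms of~(\ref{maxmin}) then move in opposite directions, each by
at most $2n\delta$. We always have $c_j^k\leq c_j^*+2\delta$, and
$c^\infty\geq c^*$ if a limit point is a solution. Together with the
monotonicity of the last component, this proves the first three
inequalities. Finally, by the Cauchy--Schwarz inequality,
$|\partial\Psi/\partial a_i|\leq d\sum_{j\neq i}w_{ij}\leq
4d\sqrt{n\Psi}$.
\end{pro}

\noindent
\textbf{Remark~\ref{formula}.1.} Theorem~\ref{invariant} uses only
that the weights $w_{ij}$ are symmetric, nonnegative, and bounded as
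in~(\ref{force}). It remains true if the heights are perturbed
arbitrarily, or if each iteration takes into account only an arbitrary
subset of the pairs.

\section{Instability of the columns} \label{instability}

It remains to decide whether the limit is a solution. Balls that start
exactly on top of one another, far from the others, stay so
forever. Thus we can only hope for a statement about almost every
initial point. The \textit{level} $\ell_i$ of ball $i$ is the number
of balls below it in its column.

\begin{defi}
A stationary point is \textit{crushed} if two of its centers are at
distance at most $d/\sqrt3$. It is \textit{regular} if it is not
crushed and balls with the same height have the same level.
\end{defi}

\begin{lem} \label{regular}
At a stationary point that is not crushed, consecutive balls of a
column overlap, and the other pairs in a column are more than $d$
apart. There is a finite set $X\subset(0,1)$, depending only on $n$
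and $d$, such that for $x\notin X$ every such point is regular. For
every $x$, a stationary point with $\Psi<\frac49xd^4$ is regular.
\end{lem}

\begin{pro}
Nonconsecutive balls of a column are more than $2d/\sqrt3>d$ apart. In
a column of $m$ balls, let $s_j$ be the distance from the $j$th ball,
counted from the top, to the ball below it. Adding the equations
$\partial\Psi/\partial b_i=0$ of the top $j$ balls gives
\begin{equation} \label{load}
g(s_j)=j(1-x),\qquad 1\leq j<m .
\end{equation}
In particular, $s_j<d$.

Let $\psi$ be the inverse of $s\mapsto4s(d^2-s^2)$ on
$(d/\sqrt3,\infty)$. It is analytic and semialgebraic, and
$\psi(0)=d$. Put $\mu=(1-x)/x$. By~(\ref{load}), the ball of level
$\ell$ has height $\sum_{j=m-\ell}^{m-1}\psi(j\mu)$. The difference of
two such sums with different levels is an analytic semialgebraic
function of $\mu$ on an interval containing~$0$, and it does not
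vanish at~$0$. So it has finitely many zeros. There are finitely many
pairs of sums, and their zeros define $X$.

If $\Psi<\frac49xd^4$, the point is not crushed, because
$\varphi(v)\geq\frac49xd^4$ for $\|v\|\leq d/\sqrt3$. The heights in a
column add up to $\sum_jjs_j$. So, by~(\ref{load}),
\[
\tfrac49xd^4>\sum_js_j\,g(s_j)=\sum_j4xs_j^2(d+s_j)(d-s_j)
\geq\tfrac43xd^3\sum_j(d-s_j).
\]
Therefore a ball of level $\ell$ has height in
$(\ell d-d/3,\ \ell d\,]$, and the point is regular.
\end{pro}

The projection sends sets of positive measure into faces of $D$, so
each face must be measured in its own dimension. For a set $J$ of
coordinates, let $D_J$ be the set of points of $D$ whose positive
coordinates are exactly those in $J$. We call $Z\subset D$
\textit{negligible} if $0\notin Z$ and $Z\cap D_J$ is a null subset of
$\R^J$ for every nonempty $J$.

\begin{lem} \label{null}
If $0<\lambda<1/L$, the preimage in $D$ of a negligible set $Z$ under
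$p\mapsto P_D(p-\lambda\nabla\Psi(p))$ is negligible.
\end{lem}

\begin{pro}
By Lemma~\ref{sticky}, the origin is fixed, and on $D_J$ the map is
$q\mapsto(G(q))_+$, where $G(q)=q-\lambda\nabla_J\Psi(q)$ acts on
$\R^J$. The set of $y\in\R^J$ with $y_+\in Z$ is the union over
$J'\subset J$ of the null sets
$(Z\cap D_{J'})\times(-\infty,0]^{J\setminus J'}$. Since $G$ is the
identity minus a contraction, it has a Lipschitz inverse, which
preserves null sets.
\end{pro}

Estimates like the next one are familiar in the theory of averaging
algorithms~\cite{touri}. What matters is that the bound does not
depend on the number of factors.

\begin{lem} \label{stochastic}
Let $W_1,\dots,W_T$ be doubly stochastic matrices of order $m\leq n$
whose diagonal entries are at least $1/n$. Then the diagonal entries
of $W_T\cdots W_1$ are at least $(n+1)^{-n}$.
\end{lem}

\begin{pro}
Fix $i$ and let $v^t$ be the $i$th column of $W_t\cdots W_1$. We show
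by induction on $t$ that $\one_S^Tv^t\geq(n+1)^{|S|-m}$ for every set
$S$ containing $i$. This is clear if $t=0$ or $|S|=m$. Otherwise, let
$y=W_t^T\one_S$ and $\mu=1-\min_{j\in S}y_j$, so that
$0\leq\mu\leq1-1/n$. Since
$\sum_{j\notin S}y_j=\sum_{j\in S}(1-y_j)\geq\mu$, there is
$l\notin S$ with $y_l\geq\mu/n$. Hence
\[
y\geq(1-\mu-\mu/n)\,\one_S+(\mu/n)\,\one_{S\cup\{l\}},
\]
with nonnegative coefficients. By the induction hypothesis,
\[
\one_S^Tv^t=y^Tv^{t-1}\geq
\big(1-\mu-\mu/n+(n+1)\mu/n\big)(n+1)^{|S|-m}=(n+1)^{|S|-m}.
\]
Taking $S=\{i\}$ completes the proof.
\end{pro}

A column tends to buckle in a zigzag. Contacts with neighboring
columns oppose this motion, and they may switch on and off in a way
that we do not control. We show that the zigzag grows for every
pattern of switching.

\begin{teo} \label{avoid}
Suppose that Assumption~\ref{short} holds and that $\{\lambda_k\}$
does not depend on $p^0$. Let $\mathcal B$ be the set of regular
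stationary points that are not solutions and have at most one ball on
the wall. Then the set of $p^0\in D$ with $p^\infty\in\mathcal B$ has
measure zero.
\end{teo}

\begin{pro}
Fix $\bar p\in\mathcal B$. We find an open neighborhood $\U$ of
$\bar p$ such that the initial points whose iterates eventually stay
in $\U$ form a null set. This suffices, since countably many such
neighborhoods cover $\mathcal B$.

Levels and columns refer to $\bar p$. A ball is \textit{raised} if its
level is positive, and it is a \textit{floor ball} otherwise. Since
$\bar p$ is not a solution, there are raised balls. By
Lemmas~\ref{columns} and~\ref{regular}, the pairs of balls are of
three kinds. \textit{Vertical} pairs are consecutive in a column, at a
distance $s\in(d/\sqrt3,d)$. \textit{Horizontal} pairs are at distance
exactly $d$ and have the same height, hence the same level. All other
pairs are more than $d$ apart.

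\medskip\noindent
\textit{Reduction to a face.} Let $\U$ be a small open ball centered
at $\bar p$ on which the positive coordinates of $\bar p$ stay
positive, the vertical pairs overlap, the pairs of the third kind do
not, and $\partial\Psi/\partial b_i\geq(1-x)/2$ for all floor
balls. If the iterates stay in $\U$, the heights of the floor balls
vanish after finitely many steps. By Lemma~\ref{sticky}, the iterates
then stay in one face $D_J$ from some iteration $k_0$ on. The set $J$
consists of the heights of the raised balls and of all abscissae,
except possibly that of a ball on the wall. Such a ball is a floor
ball that is alone in its column; if its abscissa is not in $J$, we
call it \textit{frozen}.

Fix such $J$ and $k_0$. Let $Z$ be the Borel set of $q\in D_J$ such
that the run with $p^{k_0}=q$ stays in $\U\cap D_J$ for all
$k\geq k_0$. By Lemma~\ref{null}, it is enough to prove that $Z$ is
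null in $\R^J$. Along these runs, the projection does not act on the
coordinates in $J$.

\medskip\noindent
\textit{The difference of two runs.} Let $\{p^k\}$ and
$\{\tilde p^k\}$ be two such runs, and put
\[
\xi_i^k=(-1)^{\ell_i}(\tilde a_i^k-a_i^k),\qquad
\eta_i^k=\tilde b_i^k-b_i^k .
\]
We have $\eta_i^k=0$ for floor balls, and also $\xi_i^k=0$ for a
frozen ball. For each pair, write $v=p_i^k-p_j^k$ and
$\tilde v=\tilde p_i^k-\tilde p_j^k$. Then
$\nabla\varphi(\tilde v)-\nabla\varphi(v)=H_{ij}^k(\tilde v-v)$, where
$H_{ij}^k$ is the average along the segment $[v,\tilde v]$ of the
matrix~(\ref{hess}), extended by zero outside the open disk of radius
$d$. Thus
\begin{equation} \label{secant}
\begin{array}{ll}
\|H_{ij}^k-\diag(-\bar w_{ij},\bar h_{ij})\|\leq\varepsilon
& \mbox{for vertical pairs,}\\[2mm]
\|H_{ij}^k-\theta_{ij}^k\,\diag(\kappa,0)\|\leq\varepsilon\,\theta_{ij}^k
& \mbox{for horizontal pairs,}
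\end{array}
\end{equation}
and $H^k_{ij}=0$ for the other pairs. Here
$\bar w_{ij}=4x(d^2-s^2)$ and $\bar h_{ij}=4x(3s^2-d^2)$ belong to
$(0,\kappa)$, the number $\theta_{ij}^k=\theta_{ji}^k\in[0,1]$ is the
fraction of the segment inside the disk, and $\varepsilon$ tends to
zero with the radius of $\U$.

Consequently, $(\xi^{k+1},\eta^{k+1})=(M_k+E_k)(\xi^k,\eta^k)$, where
$E_k$ collects the errors in~(\ref{secant}) and
$M_k(\xi,\eta)=(A_k\xi,B_k\eta)$, with
\begin{align*}
(A_k\xi)_i&=\xi_i+\lambda_k\!\!\sum_{j:\,ij\ \mathrm{vertical}}\!\!
\bar w_{ij}(\xi_i+\xi_j)
-\lambda_k\kappa\!\!\sum_{j:\,ij\ \mathrm{horizontal}}\!\!
\theta_{ij}^k(\xi_i-\xi_j),\\
(B_k\eta)_i&=\eta_i-\lambda_k\!\!\sum_{j:\,ij\ \mathrm{vertical}}\!\!
\bar h_{ij}(\eta_i-\eta_j).
\end{align*}
The matrix $A_k$ is indexed by the balls that are not frozen, and
$B_k$ by the raised balls. Since $\lambda_k\kappa<1/n$, we have
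$A_k\geq0$ and $(A_k)_{ii}\geq1/n$. Split $M_k$ and $E_k$ into blocks
by grouping the variables of each ball. There is a constant $C$,
independent of $k$, of the runs, and of $\U$, such that
\begin{equation} \label{dominate}
\|(M_k)_{ij}\|\leq C(A_k)_{ij}\quad\mbox{and}\quad
\|(E_k)_{ij}\|\leq C\varepsilon\,(A_k)_{ij}.
\end{equation}
For $i=j$ this follows from $(A_k)_{ii}\geq1/n$, and for vertical
pairs from $(A_k)_{ij}=\lambda_k\bar w_{ij}$. For horizontal pairs it
holds because $(A_k)_{ij}=\lambda_k\kappa\theta_{ij}^k$ and the error
in~(\ref{secant}) carries the same factor $\theta_{ij}^k$.

\medskip\noindent
\textit{Products of $T$ iterations.} We have $B_k=I-\lambda_kQ$, where
$Q$ is the matrix of the form $\sum\bar h_{ij}(\eta_i-\eta_j)^2$,
summed over the vertical pairs. It is positive definite because $\eta$
vanishes on the floor, and $\|Q\|\leq L$. So $\|B_k\|\leq\rho$ for a
constant $\rho<1$. Moreover, $B_k$ does not couple different columns.

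Let $\alpha=\lambda_{\min}\min\bar w_{ij}\in(0,1)$, the minimum being
taken over the vertical pairs. Let $W_k$ be the matrix, indexed by the
raised balls, obtained by deleting the vertical sum in the definition
of $A_k$. Horizontal pairs join balls of the same level, so $W_k$ is
doubly stochastic, with diagonal entries at least $1/n$. Every raised
ball belongs to a vertical pair, so the submatrix of $A_k$ indexed by
the raised balls is at least $W_k+\alpha I$.

Let $T\geq n$ and $\Phi=A_{k+T-1}\cdots A_k$, and let $\sigma(\xi)$ be
the sum of $\xi_i$ over the raised balls. It follows that
\begin{equation} \label{growth}
\sigma(\Phi\xi)\geq(1+\alpha)^T\sigma(\xi)\quad\mbox{for all }\xi\geq0.
\end{equation}
Furthermore, if $i$ and $j$ are raised balls of the same column, then
\begin{equation} \label{lower}
\Phi_{ij}\geq\alpha^n(n+1)^{-n}.
\end{equation}
To see this, use the first $|\ell_i-\ell_j|$ factors to go from $j$ to
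$i$ along the column, through entries not smaller than $\alpha$, and
apply Lemma~\ref{stochastic} to the remaining factors.

Now fix $T\geq n$ such that $(1+\alpha)^T\geq2$ and
$\rho^T\leq\frac12\alpha^n(n+1)^{-n}$. Then shrink $\U$ so that
$C^T((1+\varepsilon)^T-1)\leq1/8$. Expanding the product and
using~(\ref{dominate}), we see that block $(i,j)$ of
\[
(M_{k+T-1}+E_{k+T-1})\cdots(M_k+E_k)-M_{k+T-1}\cdots M_k
\]
has norm at most $\Phi_{ij}/8$.

\medskip\noindent
\textit{An expanding cone.} Suppose that $|\eta^k|\leq\xi^k$. Then
$\|(\xi_j^k,\eta_j^k)\|\leq2\xi_j^k$, so after $T$ iterations the
errors contribute at most $\frac14(\Phi\xi^k)_i$ to the variables of
ball $i$. By~(\ref{lower}) and the choice of $T$,
$|(B_{k+T-1}\cdots B_k\eta^k)_i|\leq\frac12(\Phi\xi^k)_i$ for every
raised ball. Therefore, using also~(\ref{growth}),
\[
|\eta^{k+T}|\leq\tfrac34\Phi\xi^k\leq\xi^{k+T}
\quad\mbox{and}\quad
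\sigma(\xi^{k+T})\geq\tfrac32\,\sigma(\xi^k).
\]
If $\eta^{k_0}=0$ and $\xi_i^{k_0}=t>0$ for all the balls that are not
frozen, this argument can be repeated indefinitely, and
$\sigma(\xi^k)$ is unbounded. This is impossible for two runs in
$\U$. Hence every line of $\R^J$ whose direction has abscissae
$(-1)^{\ell_i}$ and zero heights meets $Z$ at most once. By Fubini's
theorem, $Z$ is null.
\end{pro}

\section{Speed of the collapse} \label{speed}

In~\cite{bkm}, the iteration counter is taken to be proportional to
physical time. With short steps, the center of mass advances at most
like the cube root of this time.

\begin{teo} \label{cuberoot}
Suppose that Assumption~\ref{short} holds, and let
$R_0=\max\{3d,z_n^0\}$. Then, for all $k$,
\[
\frac1n\sum_{i=1}^na_i^k\leq\left(R_0^3+50\,d^3k\right)^{1/3}.
\]
\end{teo}

\begin{pro}
Define $U_k(y)=\sum_i(a_i^k-y)_+$. For any function $U$, write
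$\Delta U(y)=U(y+3d)-2U(y)+U(y-3d)$. Then
$\Delta U_k(y)=\sum_i(3d-|a_i^k-y|)_+\leq3nd$. Let $y\geq0$ and
$S=\{i\;|\;a_i^{k+1}>y\}$. As in~(\ref{flux}),
\[
U_{k+1}(y)\leq U_k(y)+\lambda_k\sum_{i\in S,\ l\notin S}w_{il}(a_i^k-a_l^k).
\]
Since $\delta\leq d/5$, the two abscissae in a positive term are both
within $6d/5$ of $y$. The number $N$ of such balls satisfies
$9dN/5\leq\Delta U_k(y)$, and there are at most $N^2/4$ positive
terms. By~(\ref{force}) and $\lambda_k\kappa<1/n$,
\begin{equation} \label{scheme}
U_{k+1}(y)\leq U_k(y)+\frac{(\Delta U_k(y))^2}{60nd}.
\end{equation}

Let $V_R(y)=nRe^{-y/R}$ for $y\geq0$ and $V_R(y)=n(R-y)$ for
$y\leq0$. This function is convex and $C^1$, and
$U_0\leq V_{R_0}$. Suppose that $U_k\leq V_R$ with $R\geq3d$. Then
$\Delta U_k-\Delta V_R\leq2(V_R-U_k)$, and so
\[
(\Delta U_k)^2-(\Delta V_R)^2\leq12nd\,(V_R-U_k).
\]
Bounding $V_R''$ gives
$0\leq\Delta V_R(y)\leq25d^2(n/R)e^{-y/R}$. Hence, for $y\geq0$,
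(\ref{scheme}) yields
\[
U_{k+1}(y)\leq V_R(y)+\frac{(\Delta V_R(y))^2}{60nd}
\leq nR'e^{-y/R}\leq V_{R'}(y),
\qquad R'=R+\frac{11d^3}{R^2}.
\]
The inequality $U_{k+1}\leq V_{R'}$ extends to $y<0$, where both
functions have slope $-n$. Since $R\geq3d$, we have
$(R')^3\leq R^3+50d^3$. The claim follows by induction, evaluating at
$y=0$.
\end{pro}

The mean abscissa of a solution is at least $(n-1)d/2$. So, starting
from a pile with $z_n^0=o(nd)$, the method needs $\Omega(n^3)$
iterations to carry the center of mass half of that distance.

\section{Condensed theoretical results} \label{condensed}

We can now answer the question raised in the Introduction. Recall that
$z^*$ is defined by~(\ref{zstar}) and depends only on $d$ and on the
initial abscissae.

\begin{teo} \label{main}
Apply Algorithm~\ref{mainalgo}.1 to problem~(\ref{theproblem}) under
Assumption~\ref{short}, with a sequence $\{\lambda_k\}$ fixed in
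advance.
\begin{description}
\item[(i)] For every $p^0\in D$, all abscissae remain in
  $[z_1^*,z_n^*]$ and the iterates converge to a stationary point
  $p^\infty$. If $p^\infty$ is a solution, then it is, up to
  relabeling, a solution nearest to $p^0$.
\item[(ii)] For all but finitely many $x$ and for almost every
  $p^0\in D$, the limit is a solution, or has at least two balls on
  the wall, or is crushed.
\item[(iii)] For every $x$ and almost every $p^0\in D$ with
  $\Psi(p^0)<\frac49xd^4$, the limit is a solution or has at least two
  balls on the wall. If, in addition, $z_1^*>0$, then the limit is, up
  to relabeling, a solution nearest to $p^0$.
\end{description}
\end{teo}

\begin{pro}
Item (i) follows from Corollary~\ref{coroshort} and the observation
after~(\ref{zstar}). Item (ii) and the first claim of (iii) follow
from Lemma~\ref{regular} and Theorem~\ref{avoid}, using
$\Psi(p^\infty)\leq\Psi(p^0)$ for (iii). If $z_1^*>0$, then, by (i),
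the limit has no ball on the wall.
\end{pro}

If $p^0$ has no overlaps, the energy condition in (iii) reads
$(1-x)\sum_ib_i^0<\frac49xd^4$, and it holds when $x$ is close enough
to~$1$, that is, when the balls are stiff. By~(\ref{maxmin}), the
condition $z_1^*>0$ holds, for instance, if all the initial abscissae
exceed $(n-1)d/2$.

\section{Examples} \label{examples}

We first show that the restrictions on the steps, on the wall, and on
the energy are all needed. Then we return to the experiment
of~\cite{bkm}.\\

\noindent
\textbf{Example~\ref{examples}.1 (long steps).} Put $n=2$ balls on the
floor, far from the wall, at distance $d-e$ with $e>0$ small. A full
step with $\lambda_0>1/L$ increases their distance by
$\lambda_0Le+O(e^2)>e$. The method stops at a solution whose gap
exceeds $d$, which is not the nearest one. So the constant $1$ in
$\lambda_{\max}L<1$ cannot be increased.\\

\noindent
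\textbf{Example~\ref{examples}.2 (the wall).} Put two balls at $(0,0)$
and $(0,d)$, and a third one near $(\sqrt3d/2,d/2)$ so that it
slightly overlaps both. Then $\partial\Psi/\partial a_i>0$ for the
first two balls. From every nearby initial point, one full step places
both on the wall. By Lemma~\ref{sticky}, no solution is ever
approached. For $x$ close to~$1$, these initial points satisfy the
energy condition of Theorem~\ref{main}(iii).\\

\noindent
\textbf{Example~\ref{examples}.3 (an attracting saddle point).} Let
$n=4$ and let Assumption~\ref{short} hold. Put the balls on the floor,
with abscissae
\[
0,\qquad d-e_1-e_3,\qquad d-e_1+e_3,\qquad 2d-e_1-e_2,
\]
where
\begin{equation} \label{region}
0<e_1<\varepsilon,\qquad e_1/4<e_2<e_1/2,\qquad |e_3|<e_1/8 .
\end{equation}
Each middle ball overlaps the other three balls. Let
$\tau=\lambda_k\kappa<1/4$. Since $g(d-e)=\kappa e+O(e^2)$ and
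$g(e)=\kappa e/2+O(e^2)$ for $e\geq0$, one iteration gives, up to
errors $O(\tau e_1^2)$,
\[
e_1^+=e_1-\tau(e_1-e_2),\qquad e_2^+=e_2+\tau(e_1-3e_2),\qquad
e_3^+=(1-\tau)e_3 .
\]
Up to errors of the same order,
\begin{align*}
e_1^+/2-e_2^+&=(1-7\tau/2)(e_1/2-e_2)+\tau e_1/4,\\
e_2^+-e_1^+/4&=(1-13\tau/4)(e_2-e_1/4)+7\tau e_1/16,\\
e_1^+/8-|e_3^+|&=(1-\tau)(e_1/8-|e_3|)+\tau e_2/8 .
\end{align*}
So, for small $\varepsilon$, the region~(\ref{region}) is invariant
and $e_1^+\leq(1-\tau/3)e_1$. The abscissae converge to
$(0,d,d,2d)$. The limit has $\Psi=xd^4$ and, by Lemma~\ref{columns},
it is not a local minimizer. In the region, the derivatives of $\Psi$
with respect to the five vanishing coordinates are positive. Hence all
the points of $D$ close enough to a given point of the region enter it
in one iteration, and the saddle point attracts an open set. Thus, for
every $x$, crushed limits cannot be omitted from
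Theorem~\ref{main}(ii), and the constant $4/9$ in (iii) cannot be
replaced by a number larger than~$1$.\\

In the experiment of~\cite{bkm}, $n=419$, $d=0.25$~cm, and the balls
start within about $4$~cm of the wall. Here $z^*=(0,d,\dots,418d)$.
With short steps and any weight, no ball passes $104.5$~cm, and a run
that converges to a solution ends with its front exactly
there. However, this pile leans on the wall. As soon as two balls
touch the wall, Lemma~\ref{sticky} shows that no further iterations of
SPG can complete the collapse. This is consistent with the vertical
file of balls on the left side of the last frames
of~\cite[Fig.~3]{bkm}.

\section{Final remarks} \label{conclusions}

The trajectories of the dam model are complicated, but the solution to
which they can converge is found by one sort and one isotonic
regression. This matters for the use of the model. With short steps,
the deposit left by a complete collapse contains no information about
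the weight $x$, which must therefore be fitted to transient data, as
was done in~\cite{bkm}. Columns that remain attached to the wall are
produced by the bound constraint, whatever the weight is.

Some questions remain open. Theorem~\ref{avoid} requires short steps
fixed in advance. For spectral steps we have only
Theorem~\ref{invariant} and Corollary~\ref{corospg}, whose error bound
is informative only if $\delta$ is small. The parameters fitted
in~\cite{bkm} do not satisfy the energy condition of
Theorem~\ref{main}(iii), so a weaker condition that excludes crushing
would be useful. When several balls end on the wall,
Corollary~\ref{coroshort} locates the columns once their sizes are
known, but we have not determined these sizes. Finally, sorting is
essential in Section~\ref{formula}, and we do not know what replaces
it for balls in three dimensions.

\end{document}
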